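# Langevin Features for Learning under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Gaussian measure on $\mathbb R^d$, polynomial regression learns all 1-Lipschitz functions to accuracy $\varepsilon$ in time $d^{O(1/\varepsilon^2)}$. For general log-concave measures it has been open whether polynomially many samples suffice, even when $\varepsilon$ is fixed and the measure is known. We prove that the Gaussian exponent is correct for every isotropic log-concave measure. For $d^{-c}\le\varepsilon\le c$, both the $L^2$ metric entropy and the agnostic sample complexity of 1-Lipschitz functions are $d^{\Theta(1/\varepsilon^2)}$. Given oracle access to the density, our learner also runs in time $d^{O(1/\varepsilon^2)}$, and it extends to concepts of bounded surface area. Low-degree polynomials cannot attain these bounds. We use random features obtained by reweighting Langevin paths. The analysis shows that two Langevin diffusions with common noise and typical starting points come together in time $O(\log d)$, with no assumption of strong convexity.

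## 1. Introduction

Learning a Lipschitz function on $\mathbb R^d$ from noisy examples is a basic problem of nonparametric learning. Its worst-case cost is exponential in $d$, but concentration of measure can remove this dependence. Under the Gaussian measure, every 1-Lipschitz function is within $\varepsilon$ in $L^2$ of a polynomial of degree $O(1/\varepsilon^2)$, so regression on $d^{O(1/\varepsilon^2)}$ monomials learns the whole class. The same principle gives agnostic learners for halfspaces (Kalai et al., 2008) and for all concepts of bounded Gaussian surface area (Klivans et al., 2008).

Log-concave measures are the standard generalization of this setting. They include Laplace distributions and uniform distributions on convex bodies. Bizeul and Klartag (2025) studied Lipschitz regression under these measures. Their estimators attain the minimax rate when polynomials approximate Lipschitz functions as well as they do under the Gaussian. This leaves the following question.

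> *For fixed $\varepsilon$, can 1-Lipschitz functions be learned from $\mathrm{poly}(d)$ samples under every isotropic log-concave measure? If so, what is the exponent, and can it be attained efficiently?*

Two obstacles arise. Under a product of exponential distributions, some Lipschitz functions need polynomials of degree $\Omega(\log d)$ even for constant accuracy (Proposition 11). The natural replacement for Hermite polynomials is the low spectrum of the Langevin generator, but this can be infinite-dimensional already for $d=1$.

We overcome both obstacles by following the Langevin diffusion only from typical starting points. Our contributions are as follows.

First, we prove that two stationary Langevin diffusions with a convex potential and common noise approach each other exponentially fast (Theorem 3). The rate depends only on the Poincaré constant.

Second, we show that the transition law from a typical point is a reweighting of one reference path, with weights of bounded second moment (Proposition 4). These weights are our features. Their span approximates bounded Lipschitz functions up to the part lying in the high spectrum (Theorem 6).

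Third, we obtain agnostic learners under every isotropic log-concave measure. They run in time $(d/\varepsilon)^{O(1/\varepsilon^2)}$ for 1-Lipschitz functions (Theorem 8), and in time $(d/\varepsilon)^{O(\Gamma^2\log(1/\varepsilon)/\varepsilon^2)}$ for concepts of surface area $\Gamma$ (Theorem 9).

Fourth, we determine the metric entropy and the sample complexity of the Lipschitz class under each such measure, up to the constant in the exponent (Theorem 10).

We work in the distribution-specific model: the learner has oracle access to the marginal, and the labels are arbitrary. We use the recently proved Kannan–Lovász–Simonovits (KLS) conjecture only to bound the Poincaré constant $C_P$. Without it, our upper bounds hold with their exponents multiplied by $1+C_P$ and $d$ replaced by $(1+C_P)d$.

## 2. Related Work

The closest work is Bizeul and Klartag (2025). They determine the entropy of the Lipschitz class under the Gaussian, prove entropy lower bounds, and analyze polynomial estimators under log-concave measures. The order of our entropy lower bound is theirs; we include a short proof in the form needed here. Our contribution is the matching upper bound for all log-concave measures, together with the algorithm. For strongly log-concave measures, the low spectrum can be counted by comparison with the Gaussian (Milman, 2018). That comparison needs a positive lower bound on the curvature.

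Most agnostic learning results under log-concave marginals concern targets that depend on few directions. Examples are halfspaces and functions of halfspaces (Kalai et al., 2008; Kane et al., 2013) and multi-index models (Diakonikolas et al., 2026). Our targets may depend on all $d$ directions. Under the Gaussian, Pesenti et al. (2026) improved the exponent of Klivans et al. (2008) to $\widetilde O(\Gamma^2/\varepsilon^2)$. Theorem 9 matches this exponent and uses their idea of smoothing before truncating the spectrum. Kanade and Mossel (2015) proposed using the eigenfunctions of a sampling chain in place of a Fourier basis, under spectral assumptions on the chain.

Several of our tools are classical. The operator $-\mathcal L+\nabla^2U$ on vector fields appears in the covariance representation of Helffer and Sjöstrand (1994), and Guerini and Savo (2004) compare spectral gaps on differential forms over convex domains. Synchronization by noise is studied by Flandoli et al. (2017). Forcing two diffusions to meet by a change of measure is due to Arnaudon et al. (2006), and a discrete analogue underlies Feldman et al. (2018). Applied directly to two typical points, that argument pays for a squared distance of order $d$. We let the paths synchronize first. The last step is regression on random features, as in Rahimi and Recht (2008).

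### 2.1 Learning model

Throughout, $\mu$ is a log-concave probability measure on $\mathbb R^d$ that is isotropic, meaning that it has mean zero and identity covariance. The learner receives i.i.d. copies of $(X,Y)$, where $X\sim\mu$ and $Y\in[-1,1]$ has an arbitrary conditional law. For $\tau\in(0,1]$, put
$$\widetilde X=X+\sqrt\tau\,\xi,\qquad \xi\sim\mathcal N(0,I_d)\ \text{independent of }(X,Y).$$
The learner may query the denoiser $\mathsf D_\tau(x)=\mathbb E[X\mid\widetilde X=x]$. We count arithmetic operations and oracle calls. Section 5.4 explains why an oracle for the density of $\mu$ is enough. Hypotheses may be randomized, and their risk is averaged over their internal randomness.

### Notations

- $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.
- $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.
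- $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$.
- $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$.
- The constants $c,C>0$, and those hidden in $O,\Omega,\Theta$, are universal.

## 3. Synchronization of the Langevin SDE

The potential of $\mu$ may be non-smooth or infinite, so we work with the law $\nu=e^{-U}dx$ of $\widetilde X$. Write $Qf(x)=\mathbb E[f(X)\mid\widetilde X=x]$. Let $\kappa=C_0+1$, where $C_0$ is the universal KLS constant of Appendix A.

**Lemma 1.** *The potential $U$ is smooth, with $\nabla U(x)=(x-\mathsf D_\tau(x))/\tau$ and $0\preceq\nabla^2U\preceq I_d/\tau$. The Poincaré constant of $\nu$ is at most $\kappa$. Moreover, for Lipschitz $f$:*

*(i) $\|f(X)-Qf(\widetilde X)\|_2\le\sqrt\tau\,\mathrm{Lip}(f)$ and $\mathrm{Lip}(Qf)\le\mathrm{Lip}(f)\wedge(\|f\|_\infty/\sqrt\tau)$.*

*(ii) $\|f(X)-Qf(\widetilde X)\|_1\le2\sqrt\tau\int|\nabla f|\,d\mu$ and $\int|\nabla Qf|\,d\nu\le\int|\nabla f|\,d\mu$.*

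Consider the Langevin SDE
$$dX_t^x=-\nabla U(X_t^x)\,dt+\sqrt2\,dW_t,\qquad X_0^x=x,\tag{1}$$
with the same Brownian motion for all starting points $x$. Let $P_t$ be its semigroup and $\mathcal L=\Delta-\nabla U\cdot\nabla$ its generator.

The Hessian $H=\nabla^2U$ has no useful pointwise lower bound. The next lemma gives an integrated substitute. It holds for all vector fields, including those that are not gradients.

**Lemma 2.** *For every $V$ in the Sobolev space $H^1(\nu;\mathbb R^d)$,*
$$\int|V|^2d\nu\le2\kappa\,\mathcal E(V),\qquad\mathcal E(V):=\int\big(\|\nabla V\|_{\rm HS}^2+\langle V,HV\rangle\big)\,d\nu .$$

We use this inequality to control the Jacobian of the flow (1), which gives the following result.

**Theorem 3 (Synchronization).** *Let $x,z\sim\nu$ be independent of each other and of $W$. For all $t\ge0$,*
$$\mathbb E\,|X_t^x-X_t^z|^2\le2\kappa d\,e^{-t/(2\kappa)}.$$

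## 4. Langevin Features

Fix an integer spectral cutoff $\lambda\ge1/\tau$ and an accuracy $\alpha\in(0,1/4]$. Define
$$s=\Big\lceil2\kappa\log\frac{128\kappa d}{\alpha^4}\Big\rceil,\quad S=33s,\quad m=8\lambda S,\quad B=8^m,\quad M=\frac{3B}{\alpha},\quad N=\lceil8M^2\rceil.\tag{2}$$
Let the stepsize $\eta$ be the largest reciprocal of an integer such that
$$\sqrt{d\eta}\le\frac{\alpha^2}{48B\lambda^2S}.\tag{3}$$
Put $K_0=s/\eta$ and $K=S/\eta$. Each of $B,M,N,K$ is at most $(d/\alpha)^{O(\lambda)}$.

### 4.1 Reweighting a reference path

Let $\Psi(x)=x-\eta\nabla U(x)$. Since $\eta\le\tau$, this map is 1-Lipschitz. Let $\omega=(\xi_1,\dots,\xi_K)$ consist of independent standard Gaussian vectors. The *reference path* from $z$ is the Euler–Maruyama discretization
$$z_{k+1}=\Psi(z_k)+\sqrt{2\eta}\,\xi_{k+1},\qquad z_0=z.\tag{4}$$
Write $\widetilde Pg(z)=\mathbb E\,g(z_K)$.

A second path starts at $x$ and uses the same noise. It moves freely for $K_0$ steps and is then steered to the reference path:
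$$x_{k+1}=\Psi(x_k)-v_k+\sqrt{2\eta}\,\xi_{k+1},\qquad v_k=\mathbf 1_{\{k\ge K_0\}}\,\frac{\Psi(x_k)-\Psi(z_k)}{K-k},\qquad x_0=x.\tag{5}$$
Define the gap before steering and the weight by
$$r(x,\omega)=|x_{K_0}-z_{K_0}|,\qquad w(x,\omega)=\exp\sum_{k<K}\Big(\frac{\langle v_k,\xi_{k+1}\rangle}{\sqrt{2\eta}}-\frac{|v_k|^2}{4\eta}\Big).$$
Finally, let $G_z=\{x:\mathbb E_\omega[r(x,\omega)\wedge1]\le1/2\}$.

**Proposition 4.** *The following hold.*

*(i) For all $x,z$ and all bounded measurable $g$, we have $\widetilde Pg(x)=\mathbb E_\omega[w(x,\omega)\,g(z_K)]$.*

*(ii) If $x\in G_z$, then $\mathbb E_\omega\,w(x,\omega)^2\le3$.*

*(iii) For independent $x,z\sim\nu$, we have $\mathbb E\,r(x,\omega)\le\alpha^2/4$.*

In (i), the factor $g(z_K)$ does not depend on $x$. Thus every function $\widetilde Pg$ is an average of the same functions $w(\cdot,\omega)$, with coefficients bounded by $\|g\|_\infty$.

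### 4.2 Non-asymptotic approximation guarantees

Let $\Pi_\lambda$ be the spectral projection of $-\mathcal L$ onto $(\lambda,\infty)$ in $L^2(\nu)$. The spectral theorem gives
$$\|\Pi_\lambda F\|_\nu\le\lambda^{-1/2}\,\mathrm{Lip}(F),\qquad\|\Pi_\lambda P_tF\|_\nu\le e^{-\lambda t}\|F\|_\nu.\tag{6}$$
Let $\mathcal F$ be the set of $\lambda$-Lipschitz functions $F:\mathbb R^d\to[-1,1]$. The next lemma undoes the diffusion on the low spectrum, at a cost of $B=e^{O(\lambda S)}$.

**Lemma 5.** *For every $F\in\mathcal F$ there is a function $g$ with $\|g\|_\infty\le B$ and*
$$\|F-\widetilde Pg\|_\nu\le\|\Pi_\lambda F\|_\nu+2\alpha.$$

Draw $z\sim\nu$ and independent noise sequences $\omega_1,\dots,\omega_N$. The *Langevin features* are
$$\phi_j(x)=\gamma(x)\,\big(w(x,\omega_j)\wedge M\big),\qquad\gamma(x)=\Big(1-\frac4N\sum_{i=1}^N\big(r(x,\omega_i)\wedge1\big)\Big)_+.\tag{7}$$
The factor $\gamma$ switches the features off at points that fail to synchronize with $z$.

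**Theorem 6.** *The following hold.*

*(i) There is a subspace $\mathcal V\subset L^2(\nu)$ of dimension at most $N$ such that every $F\in\mathcal F$ is within $\|\Pi_\lambda F\|_\nu+4\alpha$ of $\mathcal V$.*

*(ii) For every $F\in\mathcal F$,*
$$\Big(\mathbb E\min_{\|a\|_{\ell_1}\le B}\Big\|F-\sum_{j=1}^Na_j\phi_j\Big\|_\nu^2\Big)^{1/2}\le\|\Pi_\lambda F\|_\nu+5\alpha.$$

## 5. Learning under Log-Concave Distributions

> **Algorithm 1: Regression on Langevin features**
>
> **Input:** $\tau,\lambda,\alpha$ and a loss exponent $p\in\{1,2\}$.
>
> 1. Obtain $z\sim\nu$ by adding Gaussian noise to one example. Draw $\omega_1,\dots,\omega_N$ and define $\phi=(\phi_j)_{j\le N}$ by (7).
> 2. Draw $n=\lceil C(BM/\alpha)^4\log(2N)\rceil$ further examples. Add noise to obtain $(\widetilde X_i,Y_i)$.
> 3. Find $\hat a$ minimizing $\frac1n\sum_i|\langle a,\phi(\widetilde X_i)\rangle-Y_i|^p$ over $\|a\|_{\ell_1}\le B$, up to additive error $\alpha^2$.
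> 4. On input $x$, draw a fresh $\xi$ and output $\hat h(x)=\langle\hat a,\phi(x+\sqrt\tau\xi)\rangle$, clipped to $[-1,1]$.

Step 3 is a convex program. Training and prediction take time $(d/\alpha)^{O(\lambda)}$.

**Proposition 7.** *Run Algorithm 1 independently $O(\log(2/\delta))$ times and select an output by validation. For each fixed $F\in\mathcal F$, with probability at least $1-\delta$,*
$$\|\hat h(X)-Y\|_p\le\|F(\widetilde X)-Y\|_p+2\|\Pi_\lambda F\|_\nu+14\alpha.$$
*The total number of samples and operations is $(d/\alpha)^{O(\lambda)}\log^2(2/\delta)$.*

### 5.1 Lipschitz functions

**Theorem 8.** *Let $\mu$ be any isotropic log-concave measure, let $\varepsilon,\delta\in(0,1/2)$, and let $p\in\{1,2\}$. With $(d/\varepsilon)^{O(1/\varepsilon^2)}\log^2(2/\delta)$ samples and operations, one can output $\hat h$ such that, with probability at least $1-\delta$,*
$$\|\hat h(X)-Y\|_p\le\inf_{\mathrm{Lip}(f)\le1}\|f(X)-Y\|_p+\varepsilon.$$

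For example, the comparison class contains all 1-Lipschitz neural networks, of any width and depth.

### 5.2 Concepts of bounded surface area

For a Borel set $A$, let $A_t=\{x:\mathrm{dist}(x,A)<t\}$. The surface area of $A$ is
$$\mu^+(A)=\liminf_{t\downarrow0}\frac{\mu(A_t\setminus A)}{t}.$$
Let $c_A$ equal $1$ on $A$ and $-1$ elsewhere.

**Theorem 9.** *Let $\mu$ be any isotropic log-concave measure. Let $Y\in\{-1,1\}$, $\Gamma\ge1$ and $\varepsilon,\delta\in(0,1/2)$. With $(d/\varepsilon)^{O(\Gamma^2\log(1/\varepsilon)/\varepsilon^2)}\log^2(2/\delta)$ samples and operations, one can output a classifier whose error is, with probability at least $1-\delta$, at most*
$$\inf_{\mu^+(A)\le\Gamma}\mathbb P(c_A(X)\ne Y)+\varepsilon.$$

### 5.3 Metric entropy and optimality

Let $\mathcal C_\mu$ be the set of 1-Lipschitz functions with $|\int f\,d\mu|\le1$. Let $\mathcal H_\mu(\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in $L^2(\mu)$. Let $n_\mu(\varepsilon)$ be the least number of samples with which a learner that knows $\mu$ can meet the guarantee of Theorem 8 for $p=2$ and $\delta=1/3$.

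**Theorem 10.** *Let $\mu$ be any isotropic log-concave measure.*

*(i) For every $\varepsilon\in(0,1/2)$, some subspace of $L^2(\mu)$ of dimension $(d/\varepsilon)^{O(1/\varepsilon^2)}$ is within $\varepsilon$ of every $f\in\mathcal C_\mu$. Consequently, $\mathcal H_\mu(\varepsilon)\le(d/\varepsilon)^{O(1/\varepsilon^2)}$.*

*(ii) If $d\ge C$ and $d^{-c}\le\varepsilon\le c$, then*
$$\mathcal H_\mu(\varepsilon)=d^{\Theta(1/\varepsilon^2)}\qquad\text{and}\qquad n_\mu(\varepsilon)=d^{\Theta(1/\varepsilon^2)}.$$

In this range, the running time in Theorem 8 is therefore optimal up to the constant in the exponent, for every $\mu$. The next result shows that regression on all low-degree monomials needs $d^{\Omega(\log d)}$ features already at constant accuracy.

**Proposition 11.** *Let $d\ge C$, and let $\mu$ be the product of $d$ centered standard exponential laws. There is a 1-Lipschitz $f:\mathbb R^d\to[0,1]$ such that $\|f-q\|_{L^2(\mu)}\ge c$ for every polynomial $q$ of degree at most $c\log d$.*

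### 5.4 Implementing the oracle

The features are stable under oracle errors. Suppose that each value of $\nabla U$ has error at most $\zeta$. For $k\ge K_0$, the update (5) is a convex combination of $\Psi(x_k)$ and $\Psi(z_k)$, plus noise. Since $\Psi$ is 1-Lipschitz, induction shows that both paths change by at most $S\zeta$. Hence $r$ and each $v_k$ change by at most $2S\zeta$.

We also have $|v_k|\le|x-z|$, and $w\wedge M$ is $M$-Lipschitz in $\log w$. So each feature changes by at most $\zeta$ times a polynomial in $M$, $K$, $|x-z|$ and $\max_k|\xi_k|$. With high probability these quantities, and the norms of all query points, are at most $(d/\alpha)^{O(\lambda)}$. Accuracy $\zeta=(d/\alpha)^{-C\lambda}$ then changes each loss by at most $\alpha^2$.

The value $\mathsf D_\tau(x)$ is the mean of the log-concave density proportional to $\mu(u)e^{-|u-x|^2/(2\tau)}$. Given an evaluation oracle for the density of $\mu$, log-concave sampling estimates this mean in time $\mathrm{poly}(d,|x|,1/\tau,1/\zeta)$ (Lovász and Vempala, 2006, 2007). The exponents in Theorems 8 and 9 are therefore unchanged, up to constant factors, with a density oracle. For the uniform measure on a convex body, this is a membership oracle.

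## 6. Conclusion

Lipschitz functions have the same entropy exponent under every isotropic log-concave measure as under the Gaussian. Langevin features attain this exponent in both samples and time, and they extend learning by surface area to the whole log-concave family. The algorithm uses oracle access to the marginal. We do not resolve whether the same running time is possible when the marginal is known only through samples.

## Appendix A. Technical Background

We use the following known results.

- **(A1) KLS theorem.** There is a universal $C_0$ such that $\mathrm{Var}_\mu(f)\le C_0\int|\nabla f|^2d\mu$ for every isotropic log-concave $\mu$ and every locally Lipschitz $f\in L^2(\mu)$ (Bizeul et al., 2026, Theorem 1.1). Balasubramanian and Kasiviswanathan (2026) give $C_0\le25$.

- **(A2) Strongly log-concave measures.** Let $\pi\propto e^{-V(x)-|x|^2/(2\tau)}$, where $V:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex. For Lipschitz $f$ and a unit vector $e$,
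$$\mathrm{Var}_\pi f\le\tau\,\mathbb E_\pi|\nabla f|^2,\qquad\mathbb E_\pi|f-\mathbb E_\pi f|\le2\sqrt\tau\,\mathbb E_\pi|\nabla f|,\qquad|\mathrm{Cov}_\pi(f,\langle e,\cdot\rangle)|\le\tau\,\mathbb E_\pi|\nabla f|.$$
See Bakry et al. (2014) for the first two inequalities and Carlen et al. (2013) for the third.

- **(A3) Semigroup bounds.** For convex $U$, the operator $P_t$ does not increase supremum norms or Lipschitz constants. Also $\int|F-P_tF|\,d\nu\le\sqrt{2t}\int|\nabla F|\,d\nu$. The latter is Ledoux's inequality; see Bakry et al. (2014).

- **(A4) Feynman–Kac formula.** Let $T(x)$ be a bounded continuous field of symmetric operators on a finite-dimensional Euclidean space. Then $e^{t(\mathcal L-T)}V(x)=\mathbb E[\mathcal J_t^{*}V(X_t^x)]$, where $\dot{\mathcal J}_t=-T(X_t^x)\mathcal J_t$ and $\mathcal J_0=\mathrm{Id}$.

- **(A5) Gaussian concentration.** If $\varphi$ is an $\ell$-Lipschitz function of a standard Gaussian vector and $\mathbb P(\varphi\le a)\ge1/2$, then $\mathbb P(\varphi>a+t)\le e^{-t^2/(2\ell^2)}$ for all $t\ge0$.

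- **(A6) Gaussian marginals.** There is $c_1>0$ such that, for $d\ge C$ and $k\le d^{c_1}$, every isotropic log-concave measure on $\mathbb R^d$ has a $k$-dimensional orthogonal projection within total variation $10^{-3}$ of the standard Gaussian (Klartag, 2007).

- **(A7) Moments of polynomials.** Under any log-concave measure, a polynomial $q$ of degree $k$ satisfies $\|q\|_4\le C^k\|q\|_2$ (Carbery and Wright, 2001).

## Appendix B. Technical Proofs

### Proof of Lemma 1

Convolution preserves log-concavity, so $U$ is convex. Differentiating the Gaussian convolution gives the formula for $\nabla U$, as well as
$$\nabla^2U(x)=\frac{I_d}{\tau}-\frac{\mathrm{Cov}(X\mid\widetilde X=x)}{\tau^2},\qquad\nabla Qf(x)=\frac{\mathrm{Cov}(f(X),X\mid\widetilde X=x)}{\tau}.$$
The first identity gives the upper bound on the Hessian. Poincaré constants are subadditive under convolution, so that of $\nu$ is at most $C_0+\tau\le\kappa$.

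The conditional law of $X$ given $\widetilde X=x$ has the form in (A2). Its covariance is therefore at most $\tau I_d$, and Cauchy–Schwarz gives
$$|\nabla Qf(x)|^2\le\tau^{-1}\,\mathrm{Var}(f(X)\mid\widetilde X=x).$$
This conditional variance is at most $\tau\,\mathrm{Lip}(f)^2\wedge\|f\|_\infty^2$, which proves (i). Averaging the second and third inequalities of (A2) over $\widetilde X$ proves (ii). $\square$

### Proof of Lemma 2

Let $\bar V=\int V\,d\nu$. The Poincaré inequality in each coordinate, together with $H\succeq0$, gives
$$\int|V-\bar V|^2d\nu\le\kappa\,\mathcal E(V).$$
It remains to show that $|\bar V|^2\le\kappa\,\mathcal E(V)$.

Since $H$ is bounded, $\mathcal A=-\mathcal L+H$ is a nonnegative self-adjoint operator on $L^2(\nu;\mathbb R^d)$ with quadratic form $\mathcal E$. The Jacobian $J_t=\partial X_t^x/\partial x$ solves
$$\dot J_t=-H(X_t^x)J_t,\qquad J_0=I_d.\tag{8}$$
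Fix a unit vector $e$, regarded as a constant vector field, and let $f(x)=\langle e,x\rangle$. By (A4), $\nabla P_tf=\mathbb E[J_t^\top e]=e^{-t\mathcal A}e$. Let $\sigma$ be the spectral measure of the field $e$ for $\mathcal A$. Then
$$\int\frac{\sigma(du)}{u}=2\int_0^\infty\|e^{-t\mathcal A}e\|_\nu^2\,dt=2\int_0^\infty\|\nabla P_tf\|_\nu^2\,dt=\mathrm{Var}_\nu(f)\le\kappa.$$
Hence $e$ lies in the domain of $\mathcal A^{-1/2}$, and
$$\langle\bar V,e\rangle^2=\langle\mathcal A^{1/2}V,\mathcal A^{-1/2}e\rangle_\nu^2\le\kappa\,\mathcal E(V).$$
Taking the supremum over $e$ completes the proof. $\square$

### Proof of Theorem 3

On matrix fields $\Sigma\in L^2(\nu;\mathbb R^{d\times d})$, consider the self-adjoint operator
$$\mathcal B\Sigma=-\mathcal L\Sigma+H\Sigma+\Sigma H.$$
Let $\Sigma_1,\dots,\Sigma_d$ be the columns of $\Sigma$. By Lemma 2 and $H\succeq0$, the quadratic form of $\mathcal B$ satisfies
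$$\sum_{j=1}^d\mathcal E(\Sigma_j)+\int\mathrm{Tr}(\Sigma H\Sigma^\top)\,d\nu\ \ge\ \frac1{2\kappa}\int\|\Sigma\|_{\rm HS}^2\,d\nu.$$
Therefore $e^{-t\mathcal B}$ has norm at most $e^{-t/(2\kappa)}$.

Apply (A4) with $T\Sigma=H\Sigma+\Sigma H$. By (8), the corresponding propagator is $\mathcal J_t\Sigma=J_t\Sigma J_t^\top$. Thus $(e^{-t\mathcal B}I_d)(x)=\mathbb E[J_t^\top J_t]$, and
$$\int\mathbb E\|J_t\|_{\rm HS}^2\,d\nu=\langle I_d,e^{-t\mathcal B}I_d\rangle_\nu\le d\,e^{-t/(2\kappa)}.$$

Now fix the Brownian path. The map $x\mapsto X_t^x$ is continuously differentiable and 1-Lipschitz. The Poincaré inequality in each of its coordinates gives
$$\iint|X_t^x-X_t^z|^2\,\nu(dx)\,\nu(dz)\le2\kappa\int\|J_t\|_{\rm HS}^2\,d\nu.$$
Taking expectations over the path completes the proof. $\square$

### Proof of Proposition 4

For $k\ge K_0$, subtracting (4) from (5) gives
$$x_{k+1}-z_{k+1}=(K-k-1)\,v_k.$$
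In particular, $x_K=z_K$. Since $\Psi$ is 1-Lipschitz, we also get $|v_{k+1}|\le|v_k|$ for $K_0\le k<K-1$, and $|v_{K_0}|\le r/(K-K_0)$. Put $\theta_k=v_k/\sqrt{2\eta}$. Since $\eta(K-K_0)=32s$,
$$\sum_k|\theta_k|^2\le\frac{r^2}{64s}.\tag{9}$$

(i) The vector $\theta_k$ depends only on $\xi_1,\dots,\xi_k$. Given these, the $k$-th factor of $w$ is the density of $\mathcal N(\theta_k,I_d)$ relative to $\mathcal N(0,I_d)$. Under the law with density $w$, the vectors $\xi_{k+1}-\theta_k$ are therefore independent standard Gaussians. Under that law, (5) is the chain (4) started at $x$. Hence $\widetilde Pg(x)=\mathbb E[w\,g(x_K)]=\mathbb E[w\,g(z_K)]$.

(ii) Write
$$w^2=\exp\Big(\sum_k\big(2\langle\theta_k,\xi_{k+1}\rangle-2|\theta_k|^2\big)\Big)\cdot\exp\Big(\sum_k|\theta_k|^2\Big).$$
Given $\xi_1,\dots,\xi_{K_0}$, the first factor has mean one and $r$ is fixed. By (9), $\mathbb Ew^2\le\mathbb E\,e^{r^2/(64s)}$.

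Changing the noise from $\omega$ to $\omega'$ moves each of $x_{K_0}$ and $z_{K_0}$ by at most
$$\sqrt{2\eta}\sum_{k\le K_0}|\xi_k-\xi_k'|\le\sqrt{2s}\,|\omega-\omega'|.$$
So $r$ is $\sqrt{8s}$-Lipschitz in $\omega$. If $x\in G_z$, then $\mathbb P(r\le1)\ge1/2$, and (A5) gives $\mathbb P(r>1+t)\le e^{-t^2/(16s)}$. Thus $(r-1)_+^2/(16s)$ is stochastically dominated by a standard exponential variable. Using $r^2\le2+2(r-1)_+^2$, we conclude that
$$\mathbb Ew^2\le e^{1/(32s)}\,\mathbb E\,e^{(r-1)_+^2/(32s)}\le2e^{1/32}<3.$$

(iii) Up to step $K_0$, both paths are discretizations of (1) with common noise. By Theorem 3, Lemma 12, (2) and (3),
$$\mathbb E\,r\le\sqrt{2\kappa d}\,e^{-s/(4\kappa)}+6\lambda s\sqrt{d\eta}\le\frac{\alpha^2}8+\frac{\alpha^2}8.\qquad\square$$

### Proof of Lemma 5

Let $\rho$ be the polynomial of Lemma 13, let $t=1/(8\lambda)$, and put $g=\rho(P_t)F$. By (A3) and the coefficient bound in Lemma 13, $\|g\|_\infty\le B$ and $\mathrm{Lip}(g)\le B\lambda$.

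Since $mt=S$, we have $P_Sg=P_t^m\rho(P_t)F$. A spectral value $u\le\lambda$ of $-\mathcal L$ satisfies $e^{-tu}\ge7/8$. Lemma 13 and the spectral theorem therefore give
$$\|F-P_Sg\|_\nu\le\|\Pi_\lambda F\|_\nu+2^{-m}\le\|\Pi_\lambda F\|_\nu+\alpha.$$
By Jensen's inequality, Lemma 12 and (3),
$$\|P_Sg-\widetilde Pg\|_\nu\le B\lambda\cdot3\lambda S\sqrt{d\eta}\le\alpha.\qquad\square$$

### Proof of Theorem 6

For $F\in\mathcal F$, let $g$ be given by Lemma 5.

(i) By Proposition 4(iii) and Markov's inequality, there is a point $z$ with $\nu(G_z^c)\le\alpha^2$. Fix it. For a square-integrable function $\psi$ of $\omega$, define
$$\mathcal T\psi(x)=\mathbf 1_{G_z}(x)\,\mathbb E_\omega[w(x,\omega)\psi(\omega)].$$
By Proposition 4(ii), the operator $\mathcal T$ into $L^2(\nu)$ has $\|\mathcal T\|_{\rm HS}^2\le3$. Let $\mathcal V$ be the span of its top $N$ left singular vectors. This space does not depend on $F$, and every $\mathcal T\psi$ is within $\sqrt{3/N}\,\|\psi\|_2$ of it.

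Take $\psi=g(z_K)$. Then $\mathcal T\psi=\mathbf 1_{G_z}\widetilde Pg$ and $\|\psi\|_2\le B$. Hence
$$\mathrm{dist}(F,\mathcal V)\le\nu(G_z^c)^{1/2}+\|F-\widetilde Pg\|_\nu+B\sqrt{3/N}\le\|\Pi_\lambda F\|_\nu+4\alpha.$$

(ii) Put $a_j=g(z_K(\omega_j))/N$, so that $\|a\|_{\ell_1}\le B$. Let $\bar g(x)=\sum_ja_j\,(w(x,\omega_j)\wedge M)$. Then
$$F-\sum_ja_j\phi_j=(1-\gamma)F+\gamma\,(F-\widetilde Pg)+\gamma\,(\widetilde Pg-\bar g).$$
We bound the root mean square of each term over $x\sim\nu$, $z$ and the $\omega_j$.

For the first term, $\mathbb E(1-\gamma)^2\le\mathbb E(1-\gamma)\le4\,\mathbb Er\le\alpha^2$. The second term contributes at most $\|\Pi_\lambda F\|_\nu+2\alpha$, by Lemma 5.

For the third term, fix $x$ and $z$, and consider two cases.

- Suppose $x\in G_z$. By Proposition 4, $\bar g(x)$ estimates $\widetilde Pg(x)$ with bias at most $B\,\mathbb E(w-M)_+\le3B/M=\alpha$. Its variance is at most $3B^2/N\le\alpha^2$.
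- Suppose $x\notin G_z$. Hoeffding's inequality gives $\mathbb P(\gamma(x)>0)\le e^{-N/8}$. The mean square is then at most $B^2(1+M)^2e^{-M^2}\le\alpha^2$, since $B=\alpha M/3$ and $M\ge3$.

So the third term contributes at most $2\alpha$. Adding the three bounds completes the proof. $\square$

### Proof of Proposition 7

Condition on the features, which take values in $[0,M]$. The class $\{\langle a,\phi\rangle:\|a\|_{\ell_1}\le B\}$ has Rademacher complexity at most $BM\sqrt{2\log(2N)/n}$, and the loss is $O(BM)$-Lipschitz on its range. By symmetrization and contraction, the expected excess risk of $\hat a$ within this class is at most $2\alpha^2$, including the optimization error.

By Markov's inequality, this excess risk is at most $8\alpha^2$ with probability at least $3/4$. By Theorem 6(ii), with probability at least $3/4$ the class contains a function within $2\|\Pi_\lambda F\|_\nu+10\alpha$ of $F$ in $L^2(\nu)$. Clipping does not increase the loss. Thus a single run satisfies the claim with $13\alpha$ in place of $14\alpha$, with probability at least $1/2$.

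Among $O(\log(2/\delta))$ runs, one succeeds with probability at least $1-\delta/2$. The clipped losses are at most $4$. So $O(\alpha^{-4}\log(2/\delta))$ validation examples estimate all their means to within $\alpha^2/2$, with probability at least $1-\delta/2$. Selection then adds at most $\alpha$ to the $L^p$ error. $\square$

### Proof of Theorem 8

Since $|Y|\le1$, the infimum may be restricted to functions with values in $[-1,1]$. By the Arzelà–Ascoli theorem, it is attained at some $f$. Choose
$$\lambda=\lceil36/\varepsilon^2\rceil,\qquad\tau=1/\lambda,\qquad\alpha=\varepsilon/28,$$
and let $F=Qf$. By Lemma 1(i), $F$ is a 1-Lipschitz member of $\mathcal F$, and $\|F(\widetilde X)-f(X)\|_2\le\lambda^{-1/2}$. By (6) and Proposition 7, the excess error is at most $3\lambda^{-1/2}+14\alpha\le\varepsilon$. $\square$

### Proof of Theorem 9

Choose $A$ with $\mu^+(A)\le\Gamma$ whose error is within $\varepsilon/4$ of the infimum. Let
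$$f_t(x)=\max\{-1,\,1-2\,\mathrm{dist}(x,A)/t\}.$$
Almost everywhere, $|\nabla f_t|\le(2/t)\mathbf 1_{A_t\setminus A}$ and $|f_t-c_A|\le2\cdot\mathbf 1_{A_t\setminus A}$. For a suitably small $t$, the function $f=f_t$ therefore satisfies $\int|\nabla f|\,d\mu\le3\Gamma$ and $\int|f-c_A|\,d\mu\le\varepsilon/24$.

Choose
$$\tau=\Big(\frac{\varepsilon}{24\Gamma}\Big)^2,\qquad\lambda=\big\lceil\tau^{-1}\log(8/\varepsilon)\big\rceil,\qquad\alpha=\varepsilon/28,$$
and let $F=P_\tau Qf$. Then $|F|\le1$ and $\mathrm{Lip}(F)\le\tau^{-1/2}\le\lambda$, so $F\in\mathcal F$. By (6), $\|\Pi_\lambda F\|_\nu\le\varepsilon/8$. By Lemma 1(ii) and (A3),
$$\|c_A(X)-F(\widetilde X)\|_1\le\frac\varepsilon{24}+(2+\sqrt2)\sqrt\tau\cdot3\Gamma\le\frac\varepsilon2.$$
Proposition 7 with $p=1$ now gives
$$\|\hat h(X)-Y\|_1\le2\,\mathbb P(c_A(X)\ne Y)+5\varepsilon/4.$$
Predict $+1$ with probability $(1+\hat h(x))/2$. This classifier has error $\frac12\|\hat h(X)-Y\|_1$, which exceeds the infimum by at most $7\varepsilon/8$. $\square$

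### Proof of Theorem 10

(i) For $f\in\mathcal C_\mu$, the Poincaré inequality applied to $f$ and to $f^2$ gives $\int f^2d\mu\le\kappa$ and $\int f^4d\mu\le5\kappa^2$. Let $f_R$ be $f$ clipped to $[-R,R]$, where $R=20\kappa/\varepsilon$. Then
$$\|f-f_R\|_{L^2(\mu)}\le\sqrt5\,\kappa/R\le\varepsilon/8.$$

Choose $\lambda=\lceil16/\varepsilon^2\rceil$, $\tau=1/\lambda$ and $\alpha=\varepsilon/(16R)$. Apply Theorem 6(i) to $Qf_R/R$. By Lemma 1(i) and (6), some $v\in\mathcal V$ satisfies
$$\|f_R(X)-v(\widetilde X)\|_2\le2\lambda^{-1/2}+4R\alpha\le3\varepsilon/4.$$
Let $Q^*v(x)=\mathbb E\,v(x+\sqrt\tau\xi)$. By Jensen's inequality, $f$ is within $\varepsilon$ of the space $Q^*\mathcal V$, whose dimension is at most $N$. For the entropy bound, apply this with $\varepsilon/2$ and cover the ball of radius $\sqrt\kappa$ in that space.

(ii) The upper bounds follow from (i) and Theorem 8, since $1/\varepsilon\le d^c$. For the lower bounds we construct a packing.

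*A Gaussian packing.* Let
$$k=\lfloor(5000\varepsilon)^{-2}\rfloor,\qquad a=k^{-1/2},\qquad b=\lfloor d^{c_1/2}\rfloor,\qquad D=b^k.$$
For suitable $c$ and $C$, we have $1\le k\le b/2$, $kb\le d^{c_1}$ and $D=d^{\Omega(1/\varepsilon^2)}$.

Split a standard Gaussian vector $u\in\mathbb R^{kb}$ into $k$ blocks of length $b$. Let $\Phi(u)=u^{(1)}\otimes\cdots\otimes u^{(k)}\in\mathbb R^D$. Its coordinates are orthonormal Hermite polynomials of degree $k$. Let $O$ be the Ornstein–Uhlenbeck operator with correlation $e^{-1/k}$. It multiplies these polynomials by $e^{-1}$, and it maps functions bounded by $1$ to $\sqrt k$-Lipschitz functions. For $\theta\in\mathbb R^D$, the function
$$f_\theta=a\,O\big(\mathrm{sign}\langle\theta,\Phi\rangle\big)$$
is therefore 1-Lipschitz and bounded by $a$.

Write $\hat f=\mathbb E_u[f\Phi]$, and let $\theta$ be standard Gaussian. Since $(\mathbb E|u^{(1)}|)^2\ge b-1$ and $(1-1/b)^k\ge1/2$,
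$$\mathbb E\langle\theta,\hat f_\theta\rangle=\frac ae\sqrt{\frac2\pi}\,\big(\mathbb E|u^{(1)}|\big)^k\ge\frac{a\sqrt D}5.$$
Let $\mathcal P$ be a maximal $(a/10)$-separated subset of $\{f_\theta\}$ in Gaussian $L^2$. It is finite, because this family is uniformly bounded and Lipschitz. Bessel's inequality and the Gaussian maximal inequality give
$$\mathbb E\langle\theta,\hat f_\theta\rangle\le\frac{a\sqrt D}{10}+a\sqrt{2\log|\mathcal P|}.$$
Hence $\log|\mathcal P|\ge D/200$.

*Transfer to $\mu$.* Compose these functions with the projection from (A6). They then belong to $\mathcal C_\mu$. Their squared distances in $L^2(\mu)$ are at least $a^2/100-4a^2/1000>(a/20)^2$. Since $\varepsilon\le a/5000$, we obtain $\mathcal H_\mu(\varepsilon)\ge D/200$.

*Samples.* Draw $f$ uniformly from $\mathcal P$, and let $Y\in\{-a,a\}$ have conditional mean $f(X)$. Suppose that $\hat h$ meets the guarantee, and let $\bar h$ be its mean over its internal randomness. Since $\|f(X)-Y\|_2\le a$,
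$$\|\bar h-f\|_{L^2(\mu)}^2=\|\bar h(X)-Y\|_2^2-\|f(X)-Y\|_2^2\le2a\varepsilon+\varepsilon^2<(a/40)^2.$$
So $\hat h$ identifies $f$. The inputs are independent of $f$, and each label carries at most one bit. Fano's inequality gives $(n_\mu(\varepsilon)+1)\log2\ge\frac23\log|\mathcal P|$, which completes the proof. $\square$

### Proof of Proposition 11

Let $t=\log d-1$, so that $\mathbb P(X_i>t)=1/d$. Define
$$f(x)=1\wedge\max_i(x_i-t)_+.$$
This function is 1-Lipschitz. It equals $0$ and $1$ each with probability at least $1/4$, so $\mathrm{Var}(f)\ge1/8$.

Let $q$ have degree $k$, and let $\bar q$ be its conditional expectation given the variables $(X_i-t)_+$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by an independent copy $X_i'$. The difference $\bar q(X)-\bar q(X^{(i)})$ vanishes outside the event $E_i=\{\max(X_i,X_i')>t\}$, which has probability at most $2/d$. The Efron–Stein and Jensen inequalities, followed by Cauchy–Schwarz and (A7), give
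$$\mathrm{Var}(\bar q)\le\frac12\sum_i\mathbb E\big[(q(X)-q(X^{(i)}))^2\mathbf 1_{E_i}\big]\le\frac{C^{2k}}{\sqrt{2d}}\sum_i\mathbb E\big(q(X)-q(X^{(i)})\big)^2.$$
The last sum is at most $2k\,\mathrm{Var}(q)$, because each term in the Hoeffding decomposition of $q$ involves at most $k$ coordinates. Thus $\mathrm{Var}(\bar q)\le\mathrm{Var}(q)/4$ when $k\le c\log d$ and $d\ge C$.

Since $\mathrm{Cov}(f,q)=\mathrm{Cov}(f,\bar q)$, the correlation of $f$ and $q$ is at most $1/2$ in absolute value. Therefore $\|f-q\|_{L^2(\mu)}^2\ge\frac34\mathrm{Var}(f)\ge\frac3{32}$. $\square$

## Appendix C. Supporting Lemmas

**Lemma 12.** *Let $z\sim\nu$, and couple (1) and (4) by $\sqrt\eta\,\xi_{k+1}=W_{(k+1)\eta}-W_{k\eta}$. Then*
$$\big(\mathbb E|X_{k\eta}^z-z_k|^2\big)^{1/2}\le3\lambda k\eta\sqrt{d\eta}.$$

*Proof.* Write $X_t=X_t^z$ and $e_k=|X_{k\eta}-z_k|$. Since $\Psi$ is 1-Lipschitz and $\nabla U$ is $\lambda$-Lipschitz,
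$$e_{k+1}\le e_k+\lambda\int_{k\eta}^{(k+1)\eta}|X_t-X_{k\eta}|\,dt.$$
The diffusion is stationary, and $\int|\nabla U|^2d\nu=\int\Delta U\,d\nu\le\lambda d$. So the integrand has $L^2$ norm at most $\eta\sqrt{\lambda d}+\sqrt{2d\eta}\le3\sqrt{d\eta}$. Summing over the steps completes the proof. $\square$

**Lemma 13.** *For every $m\ge1$, there is a polynomial $\rho$ whose coefficients have absolute sum at most $8^m$, such that $0\le u^m\rho(u)\le1$ on $[0,1]$ and $u^m\rho(u)\ge1-2^{-m}$ on $[7/8,1]$.*

*Proof.* Take
$$\rho(u)=\sum_{j=m}^{2m}\binom{2m}{j}u^{j-m}(1-u)^{2m-j}.$$
Its coefficients have absolute sum at most $4^m2^m$. The quantity $u^m\rho(u)$ is the probability of at least $m$ successes in $2m$ independent trials with success probability $u$. By a union bound, the complementary event has probability at most $4^m(1-u)^m$. This is at most $2^{-m}$ for $u\ge7/8$. $\square$
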